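\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Di}{\mathcal{D}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\orth}{\operatorname{orth}}
\newcommand{\osc}{\operatorname{osc}}

\title{Gap-Free Perturbation Bounds for Noisy Subspace Iteration\\ via Conformal Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given arbitrary rectangular matrices $A_1,A_2,\ldots$ of norm at most $\sigma$, each perturbed by fresh iid $N(0,T)$ noise, consider the subspace iteration which multiplies $k$ vectors by these matrices in turn and orthonormalizes them. We prove that for any two starting points, the outputs after $n$ steps, taken up to signs, are within total variation distance $9k^2\exp(-nT/(\sigma^2+3T))$. The bound involves no singular value gap and neither dimension of the matrices, and its exponent is optimal up to a factor of two for small noise. It extends to independent noise entries with any densities of finite variance and finite Fisher information. We deduce a gap-free perturbation bound for the law of the computed singular vectors, uniform in $n$. We also deduce that the privacy loss of the last iterate of the private power method stops growing after $\tilde O(1+\sigma^2/T)$ steps, although the underlying optimization problem is not convex. The proof reduces the iteration to a chain on a circle, on which every data matrix preserves a conformally invariant energy and the noise dissipates it.
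\end{abstract}

\section{Introduction}

Given a matrix $A\in\R^{m\times d}$, the standard way to compute its top $k$ singular vectors is subspace iteration: multiply $k$ orthonormal vectors alternately by $A$ and $A^\top$, and orthonormalize after each product. When each product is noisy, this is an instance of the recursion
\begin{equation}\label{eq:iteration}
X_t=\orth\big((A_t+W_t)X_{t-1}\big),\qquad t=1,\ldots,n.
\end{equation}
Here $A_t\in\R^{d_t\times d_{t-1}}$ is a data matrix, $W_t$ is a noise matrix, $X_t\in\R^{d_t\times k}$ has orthonormal columns, and $\orth$ is the Gram--Schmidt map. For weights $\Gamma=\mathrm{diag}(\gamma_1,\ldots,\gamma_k)$, the output $X_n\Gamma^2X_n^\top$ is a point on an orthogonal orbit. The choice $\Gamma=I$ gives a subspace, and other choices give low-rank approximations.

If $W_t$ has iid $N(0,T)$ entries, then so does $W_tX_{t-1}$, and \eqref{eq:iteration} is the noisy power method used in differential privacy \cite{HR,HP}. Matrices $A_t$ that change with $t$ arise from streams, from minibatches, and from datasets that are edited during the computation.

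Without noise, it is a singular value gap that makes the iteration stable. In the absence of a gap, the starting point can be remembered forever, and the effect of a small change in the data can build up over the iterations. Privacy must hold for every dataset, so a privacy proof cannot assume a gap. The usual proofs therefore charge for every iteration, even when only the last iterate is released. This paper shows that the noise itself plays the role of a relative gap of size $T/\|A_t\|^2$, for every sequence of matrices and in every dimension.

\subsection{Related work}

\paragraph{Perturbation bounds.}
The theorems of Davis--Kahan and Wedin \cite{DK,Wedin} bound the motion of a singular subspace by the size of the perturbation divided by a gap. Sharper bounds for random perturbations appear in \cite{OVW,CZ,Wang,TranVu}.

Our starting point is the work of Lai and Mangoubi \cite{LM}. They follow a Gaussian perturbation of a rectangular matrix as a diffusion on an orthogonal orbit, and obtain a Frobenius bound that does not involve the number $m$ of rows. They assume that the top $k$ gaps are at least of order $\sqrt{mT}$, and ask whether the gaps and the Gaussianity are needed. We take up both questions for the Markov chain on orthogonal orbits produced by \emph{repeated} perturbation, and we bound distances between laws.

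\paragraph{Privacy of the last iterate.}
The analyses of the private power method in \cite{HR,HP,BDWY,NSMBC} compose the privacy losses of all $n$ steps, so the noise variance is proportional to $n$. For noisy gradient descent on convex losses, hiding the intermediate iterates amplifies privacy \cite{FMTT}, and the loss stays bounded as $n\to\infty$ under strong convexity \cite{CYS} or on a bounded domain \cite{AT}. Without convexity, amplification can fail \cite{Annamalai}. Convergent bounds for non-convex losses have been obtained from the overlap of a single noisy step \cite{BBGG,AD} and from H\"older continuity of the gradient \cite{CL}. For \eqref{eq:iteration} with $\|A_t\|\le\sigma$, the overlap of a single step can be as small as $e^{-\Theta(k\sigma^2/T)}$, so the first approach gives an exponentially long memory. The second does not apply directly, since $\orth$ is discontinuous at rank-deficient matrices.

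\paragraph{Products of random matrices.}
Loss of memory for iid products goes back to Furstenberg \cite{Furstenberg}, and non-stationary products were treated in \cite{Goldsheid,GK}. The closest work to ours is that of Bednarski, DeWitt and Quas \cite{BDQ}. They prove that absolutely continuous noise of size $\epsilon$ creates gaps of order $\epsilon^2n$ between the logarithms of the singular values of any bounded product. Their constant depends on the noise law, and hence on the dimension, and they do not bound total variation distances. For a fixed potential, Capel et al.\ \cite{Capel} prove mixing bounds for Langevin dynamics on complex Grassmannians, with constants that depend on the dimension and the spectrum.

\subsection{Our contributions}

Our main result (Theorem \ref{thm:main}) shows that, with Gaussian noise, the iteration \eqref{eq:iteration} forgets its starting point to within total variation distance $\delta$ after
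\[
O\Big(\Big(1+\frac{\sigma^2}{T}\Big)\log\frac{2k}{\delta}\Big)
\]
steps. The matrices may be rectangular, rank deficient, and different at every step, so the chain need not be reversible or even have a stationary law. The result holds for all weights $\Gamma$ at once, and it extends to non-Gaussian noise. To our knowledge, no bound polynomial in $\sigma^2/T$ was known for arbitrary sequences. We derive it from a bound for arbitrary independent random matrices with densities, whose exponent has the optimal constant (Theorem \ref{thm:general}).

We give two applications. The first is a perturbation bound in which $T/\sigma$ replaces the gap in Wedin's theorem (Corollary \ref{cor:perturbation}). The second is a privacy guarantee for the last iterate of the private power method, at a noise level that does not depend on the number of iterations (Corollary \ref{cor:privacy}). Both are tight up to logarithmic factors in the regime of Proposition \ref{prop:tight}.

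The proof follows a circle of subspaces through the iteration. These circles are the ``miniflags'' of \cite{BDQ}, who in turn point to work of Ledrappier and Lessa. Fisher information has been used to bound Lyapunov exponents in \cite{BBP}. The new step is to measure test functions on each circle by the Dirichlet energy of their harmonic extensions. The data matrices preserve this energy exactly, however ill-conditioned they are. We combine this fact with Nash's smoothing argument \cite{Nash} and with the idea of path coupling \cite{BD}.

\section{Main results}

Throughout, $k\ge1$ and $d_0,\ldots,d_n>k$. We write $\|\cdot\|$ for the spectral norm and $\TV(Y,Y')$ for the total variation distance between the laws of $Y$ and $Y'$.

A \emph{flag} is a sequence of subspaces $F_1\subset\cdots\subset F_k$ with $\dim F_i=i$. Let $\F_t$ be the flag whose $i$th member is spanned by the first $i$ columns of $X_t$. It records $X_t$ up to the signs of the columns, so it determines $X_t\Gamma^2X_t^\top$ for every $\Gamma$. Put
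\[
K:=k(k+1)/2.
\]

The Fisher information of a density $q$ on the line or the circle is $I(q):=4\int((\sqrt q)')^2$. It is infinite unless $\sqrt q$ belongs to the Sobolev space $H^1$.

\begin{assumption}[\bf Noise]\label{as:noise}
The entries of $W_1,\ldots,W_n$ are independent. Each has mean zero, variance at most $v$, and a density with Fisher information at most $1/T$.
\end{assumption}

The Cram\'er--Rao inequality gives $v\ge T$. For $N(0,T)$ entries we take $v=T$. For Laplace entries of scale $\sqrt T$ we take $v=2T$.

\begin{theorem}[\bf Main result]\label{thm:main}
Let $A_t\in\R^{d_t\times d_{t-1}}$ be arbitrary, and suppose that Assumption \ref{as:noise} holds. Let $\F_n$ and $\F_n'$ be the outputs of \eqref{eq:iteration} from any two starting points. Then
\[
\TV(\F_n,\F_n')\le 9K\exp\Big(-\sum_{t=1}^n\frac{T}{\|A_t\|^2+d_t(v-T)+3T}\Big).
\]
For the projections $X_nX_n^\top$ and $X_n'X_n'^\top$, the same bound holds with $k$ in place of $K$.
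\end{theorem}

The dimension enters only through $v-T$, which vanishes for Gaussian noise. By conditioning, the $A_t$ may also be random, provided that they are independent of the noise; the right side is then replaced by its expectation.

Theorem \ref{thm:main} is a special case of a statement that allows dependent entries. Let $H\in\R^{m\times d}$ have a density $p$ with $\sqrt p\in H^1_{\mathrm{loc}}$. For $U=[u_1,u_2]\in\R^{d\times2}$ with orthonormal columns, let $J_U:=u_2u_1^\top-u_1u_2^\top$. Define the \emph{rotational Fisher information} of $H$ by
\begin{equation}\label{eq:J}
\J(H):=\sup_U\ 4\int\big\langle\nabla\sqrt p\,(B),\,BJ_U\big\rangle^2\,dB .
\end{equation}
This is the largest Fisher information that $He^{\phi J_U}$ carries about the angle $\phi$.

\begin{theorem}[\bf General random matrices]\label{thm:general}
Let $H_t\in\R^{d_t\times d_{t-1}}$ be independent, with $\J(H_t)<\infty$. For any flags $\F,\F'$ in $\R^{d_0}$,
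\[
\TV(H_n\cdots H_1\F,\ H_n\cdots H_1\F')\le 9K\exp\Big(-\sum_{t=1}^n\frac{2}{\J(H_t)+6}\Big).
\]
For two $k$-dimensional subspaces in place of $\F,\F'$, the same bound holds with $k$ in place of $K$.
\end{theorem}

For the applications, let $\sigma$ be an upper bound on all the $\|A_t\|$, and put
\begin{equation}\label{eq:N}
\tau:=\frac{\sigma^2+(v-T)\max_td_t}{T}+3,\qquad
N(\delta):=\Big\lceil\tau\log\frac{9K}{\delta}\Big\rceil .
\end{equation}
By Theorem \ref{thm:main}, changing everything that happened more than $N(\delta)$ steps ago changes the law of the current flag by at most $\delta$. For example, once any number of records have been deleted from a dataset, $N(\delta)$ further steps give an output within $\delta$ of that of a run which never saw them.

\subsection{Application to singular subspace perturbation}

\begin{corollary}[\bf Gap-free perturbation bound]\label{cor:perturbation}
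Suppose that Assumption \ref{as:noise} holds. Let $\F_n$ and $\tilde\F_n$ be the outputs of \eqref{eq:iteration} from the same starting point, with matrices $A_t$ and $A_t+E_t$ respectively. If $\min(\|E_t\|_F,\sqrt k\,\|E_t\|)\le\Delta$ for all $t$, then for every $n$,
\[
\TV(\F_n,\tilde\F_n)\le\Delta\sqrt{N(1/2)/T}.
\]
For Gaussian noise with $T\le\sigma^2$, the right side is $O\big(\frac{\sigma\Delta}{T}\sqrt{\log 2k}\big)$.
\end{corollary}

The proof is in Appendix \ref{app:perturbation}. For a comparison with Wedin's theorem, take the Gaussian case and couple the two outputs optimally. Then, for every $\Gamma$,
\[
\E\big\|X_n\Gamma^2X_n^\top-\tilde X_n\Gamma^2\tilde X_n^\top\big\|_F
\le O\Big(\|\Gamma^2\|_F\,\frac{\Delta}{T/\sigma}\,\sqrt{\log 2k}\Big).
\]
This holds even when all the singular values are equal.

\subsection{Application to last-iterate privacy}

A randomized output is $(\varepsilon,\delta)$-differentially private if its values $Y,\tilde Y$ on any two neighboring datasets satisfy $\mathbb P(Y\in S)\le e^\varepsilon\,\mathbb P(\tilde Y\in S)+\delta$ for every event $S$.

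\begin{corollary}[\bf Privacy for any number of iterations]\label{cor:privacy}
Let the noise be $N(0,T)$, let $X_0$ not depend on the data, and let $0<\delta<1$. Suppose that every dataset gives matrices with $\|A_t\|\le\sigma$, and that neighboring datasets give $\|A_t-\tilde A_t\|_F\le\Delta_t$. Then $\F_n$ is $(\varepsilon,\delta)$-differentially private with
\[
\varepsilon=\frac{\mu^2}{2}+\mu\sqrt{2\log\frac2\delta},
\qquad
\mu^2:=\frac1T\sum_{\substack{1\le t\le n\\ t>n-N(\delta/2)}}\Delta_t^2 .
\]
In particular, let $A_t=A^\top A$, where $A$ has $m$ rows of norm at most one and neighbors differ in one row. For $0<\varepsilon\le1$ and $L:=\log(18K/\delta)$, the noise level
\begin{equation}\label{eq:calibration}
T=\frac{4mL}{\varepsilon}+\frac{64L^2}{\varepsilon^2}
\end{equation}
makes $\F_n$ an $(\varepsilon,\delta)$-differentially private output for every $n$ and every number of columns.
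\end{corollary}

The proof is in Appendix \ref{app:privacy}. For fixed $\varepsilon,\delta,k$, the noise in \eqref{eq:calibration} has entries of size $O(\sqrt m)$, while the eigenvalues of $A^\top A$ can be of order $m$. The algorithm is unchanged, so the accuracy analyses of \cite{HP,BDWY} apply with this noise level. To release $\F_n$, one may release $X_n$ with independent uniform signs on its columns.

\begin{proposition}[\bf Tightness]\label{prop:tight}
Fix $d>k\ge1$. In (a) and (b), the noise is $N(0,T)$, every $A_t$ equals $M:=\sigma\,\mathrm{diag}(1,1,0,\ldots,0)\in\R^{d\times d}$, and $o(1)$ refers to the limit $T/\sigma^2\to0$.
\begin{enumerate}
\item[(a)] For every even $n$, some pair of starting points satisfies
$\TV(\F_n,\F_n')\ge\frac15\exp\big(-(2+o(1))\,nT/\sigma^2\big)$.
The $o(1)$ term does not depend on $n$.
\item[(b)] Fix $0<\beta\le1$, and let $E_t=-\Delta e_2e_2^\top$ with $\sigma\Delta/T=\beta$. Then
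$\liminf_{n\to\infty}\TV(\F_n,\tilde\F_n)\ge c\beta-o(1)$
for an absolute constant $c>0$.
\item[(c)] The numerator $2$ in Theorem \ref{thm:general} cannot be increased.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:tight}. With $\sigma=m/2$ and $\Delta=1$, the two matrices in (b) are Gram matrices of neighboring datasets. Hence, for large $m$ and $T=m/(2\beta)$, privacy for all $n$ forces $\varepsilon+\delta=\Omega(m/T)$. This matches the first term of \eqref{eq:calibration} up to the factor $L$.

\section{Preliminaries}

\subsection{Lines in the plane}\label{sec:lines}

Identify the line spanned by $w\in\R^2=\mathbb C$ with the point $z=w/\bar w$ of the unit circle. The rotation $r_\phi$ through the angle $\phi$ then acts by $z\mapsto e^{2i\phi}z$. A real $2\times2$ matrix $S$ with $\det S>0$ has the form $w\mapsto aw+b\bar w$ with $|a|>|b|$. It acts by
\[
z\mapsto\frac{az+b}{\bar bz+\bar a},
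\]
which extends to a conformal automorphism of the unit disc.

\subsection{The conformally invariant energy}

For a smooth real function $f(z)=\sum_{l\in\mathbb Z}\hat f(l)z^l$ on the unit circle, put
\[
\En(f):=\sum_l|l|\,|\hat f(l)|^2,\qquad
\Di(f):=\sum_l|l|^3|\hat f(l)|^2,\qquad
\osc f:=\max f-\min f .
\]
The quantity $2\pi\En(f)$ is the Dirichlet integral of the harmonic extension of $f$ to the disc. Planar Dirichlet integrals are conformally invariant, so
\begin{equation}\label{eq:invariance}
\En(f\circ S)=\En(f)\qquad\text{whenever }\det S>0 .
\end{equation}

Suppose that $0\le f\le1$. Then $\sum_{l\ne0}|\hat f(l)|^2\le\frac14$, and
\begin{equation}\label{eq:nash}
\Di(f)\ge\En(f),\qquad \Di(f)\ge16\,\En(f)^3,\qquad(\osc f)^2\le10\,\Di(f).
\end{equation}
The first inequality holds term by term. The second is H\"older's inequality $\En^3\le(\sum_{l\ne0}|\hat f(l)|^2)^2\,\Di$. The third follows from $\osc f\le2\sum_{l\ne0}|\hat f(l)|$ and the Cauchy--Schwarz inequality, because $8\sum_{l\ge1}l^{-3}<10$.

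\subsection{Other preliminaries}

If the rows of a Markov kernel are pairwise within total variation distance $\eta$, then the kernel contracts the total variation distance between any two input laws by the factor $\eta$.

The Hellinger affinity $\rho=\int\sqrt{pq}$ of two laws does not decrease under a measurable map, and their total variation distance is at most $\sqrt{2(1-\rho)}$.

\begin{lemma}[\bf Gaussian composition \cite{BS}]\label{lem:composition}
Consider two adaptive sequences of vector-valued queries, each answered with fresh iid $N(0,T)$ noise. Suppose that, given any common history, the noiseless answers at step $t$ differ by at most $\Delta_t$ in Euclidean norm. Put $\mu^2=\sum_t\Delta_t^2/T$. Then for every $\delta\in(0,1)$, the two transcripts satisfy the $(\varepsilon,\delta)$-privacy inequality with $\varepsilon=\mu^2/2+\mu\sqrt{2\log(1/\delta)}$.
\end{lemma}

\section{Overview of proof of Theorem \ref{thm:main}}

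Gram--Schmidt does not change flags, so $\F_t=H_t\F_{t-1}$ with $H_t=A_t+W_t$. The proof has four steps, which are carried out in Appendix \ref{app:main}.

\subsection{Reducing to two flags on a circle}

Any two flags are joined by at most $K$ moves, each of which changes one subspace (Lemma \ref{lem:path}). If two flags differ only in $F_j$, they are described by their common members and by two lines in the plane $F_{j+1}/F_{j-1}$. Linear maps preserve this description. The difference between the two flags therefore stays on a single moving circle.

\subsection{Extracting an independent rotation from each step}

We write $H_t=B_te^{\phi_tJ_U}$, where $U$ spans the current plane. The rotation fixes all the common members, so their whole trajectory is a function of $B_1,\ldots,B_n$. Given these matrices, the angles $\phi_t$ are independent. The conditional law of $\phi_t$ has Fisher information at most $\J(H_t)$ on average, which bounds its Fourier coefficients (Lemma \ref{lem:rotation}).

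\subsection{Dissipating the energy}

Given $B_1,\ldots,B_n$, the chain on the circle alternates random rotations with fixed M\"obius maps. These maps can stretch distances by arbitrarily large factors, but they preserve $\En$. Each rotation lowers $\En$ by a multiple of $\Di$. The three inequalities in \eqref{eq:nash} turn this into a total variation bound with an absolute prefactor (Lemma \ref{lem:circle}). This proves Theorem \ref{thm:general}.

\subsection{Computing the rotational Fisher information}

For $H=A+W$, the score of a rotation is a sum of orthogonal terms. Those coming from $A$ involve only two directions, and contribute at most $2\|A\|^2/T$. Those coming from $W$ contribute at most $2(v/T-1)$ per row (Lemma \ref{lem:fisher}). This gives Theorem \ref{thm:main}.

\section{Conclusion}

Noisy subspace iteration has a memory of $\tilde O(1+\sigma^2/T)$ steps under Gaussian noise, whatever the matrices and their dimensions. Its sensitivity to the data and the privacy loss of its last iterate are therefore bounded uniformly in time. The memory and sensitivity bounds extend to non-Gaussian noise with finite variance and Fisher information.

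The results need fresh noise at each step, and they do not improve the Frobenius bound of \cite{LM} for a single perturbation. They also need $A_t$ to be independent of the current iterate, which excludes adaptive clipping. We do not know whether the logarithmic factors in the two corollaries can be removed.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Proof of Lemma \ref{lem:path}}

Call two flags \emph{adjacent} if they differ in exactly one member.

\begin{lemma}[Paths of flags]\label{lem:path}
Any two flags are joined by at most $K$ moves between adjacent flags, of which at most $k$ change $F_k$.
\end{lemma}

\begin{proof}
Let the ordered vectors $y_1,\ldots,y_k$ generate the target flag. Suppose that the current flag is generated by $y_1,\ldots,y_{i-1},x_i,\ldots,x_k$.

If $y_i\notin F_k$, replace $x_k$ by $y_i$, which changes only $F_k$. If $y_i\in F_k$, let $j\ge i$ be the least index with $y_i\in F_j$, and replace $x_j$ by $y_i$, which does not change the flag. In either case, bring $y_i$ to position $i$ by at most $k-i$ exchanges of consecutive vectors. Each exchange changes one member, and that member is not $F_k$.

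Doing this for $i=1,\ldots,k$ takes at most $\sum_i(k-i+1)=K$ moves.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rotation}}

\begin{lemma}[Extracting a rotation]\label{lem:rotation}
Let $H$ have density $p$, with $\J(H)<\infty$. Fix $U$ and put $R_\phi:=e^{\phi J_U}$. Let $\phi$ be uniform on $\R/2\pi\mathbb Z$ and independent of $H$, and put $B:=HR_{-\phi}$. Then the conditional density $q_B$ of $\phi$ given $B$ satisfies $\E\,I(q_B)\le\J(H)$. Moreover, almost surely,
\begin{equation}\label{eq:fourier}
\big|\E[e^{2il\phi}\mid B]\big|^2\le\frac1{1+hl^2}\quad\text{for all }l\in\mathbb Z,
\qquad\text{where }h:=\frac4{I(q_B)+4}\in(0,1].
\end{equation}
\end{lemma}

\begin{proof}
The map $B\mapsto BR_\phi$ is orthogonal, so $(B,\phi)$ has density $p(BR_\phi)/2\pi$. Thus $q_B(\phi)=p(BR_\phi)/Z(B)$ with $Z(B)=\int_0^{2\pi}p(BR_\phi)\,d\phi$, and $B$ has density $Z/2\pi$.

For almost every $B$, the function $\phi\mapsto\sqrt p\,(BR_\phi)$ belongs to $H^1$ and has derivative $\langle\nabla\sqrt p\,(BR_\phi),BR_\phi J_U\rangle$. This follows by approximating $\sqrt p$ in $H^1$ by smooth functions on centered balls, which are invariant under the rotations. Therefore
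\[
\E\,I(q_B)=\frac1{2\pi}\int_0^{2\pi}\!\!\int4\big\langle\nabla\sqrt p\,(BR_\phi),BR_\phi J_U\big\rangle^2\,dB\,d\phi\le\J(H).
\]

Now fix $q=q_B$ with $I:=I(q)<\infty$, and let $l\ne0$. Put $c:=|\int e^{2il\phi}q|$, and choose $\alpha$ with $c=\int\cos(2l\phi-\alpha)\,q$. Integration by parts and the Cauchy--Schwarz inequality give
\[
4l^2c^2=\Big(\int\sin(2l\phi-\alpha)\,q'\Big)^2
\le I\int\sin^2(2l\phi-\alpha)\,q\le I(1-c^2).
\]
Hence $c^2\le I/(I+4l^2)$, which implies \eqref{eq:fourier}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:circle}}

\begin{lemma}[Loss of memory on the circle]\label{lem:circle}
Let $S_1,\ldots,S_n$ be fixed real $2\times2$ matrices with positive determinants. Let $\phi_1,\ldots,\phi_n$ be independent angles with $|\E e^{2il\phi_t}|^2\le(1+h_tl^2)^{-1}$ for all $l\in\mathbb Z$, where $0<h_t\le1$. Define lines by $\ell_t=S_tr_{\phi_t}\ell_{t-1}$. Then for any two starting lines,
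\[
\TV(\ell_n,\ell_n')\le9\prod_{t=1}^n(1+h_t)^{-1/2}.
\]
\end{lemma}

\begin{proof}
The bound is symmetric in the $h_t$, so we may number the steps backward from the last one. Let $f_0$ be smooth with $0\le f_0\le1$, and define
\[
g_t:=f_{t-1}\circ S_t,\qquad f_t(z):=\E\,g_t(e^{2i\phi_t}z).
\]
Then $f_n(z)$ is the expectation of $f_0$ at the final line, when the starting line is $z$. Put $\Pi:=\prod_t(1+h_t)$. Smooth test functions determine total variation, so it suffices to show that $(\osc f_n)^2\le81/\Pi$.

All these functions are smooth with values in $[0,1]$, and $\osc f_t$ does not increase with $t$. Write $\En_t=\En(f_t)$ and $\Di_t=\Di(f_t)$. By hypothesis,
\[
(1+h_tl^2)\,|\hat f_t(l)|^2\le|\hat g_t(l)|^2 .
\]
Multiplying by $|l|$, summing, and using \eqref{eq:invariance}, we get
\begin{equation}\label{eq:dissipation}
\En_t+h_t\Di_t\le\En_{t-1}.
\end{equation}
The same hypothesis gives
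\begin{equation}\label{eq:onestep}
\En_t\le\sup_l\frac{|l|}{1+h_tl^2}\sum_{l\ne0}|\hat g_t(l)|^2\le\frac1{8\sqrt{h_t}} .
\end{equation}

\emph{Step 1: the energy becomes bounded.}
Put $s_t:=h_1+\cdots+h_t$. We show by induction that
\begin{equation}\label{eq:smoothing}
\En_t\le\frac1{4\sqrt{s_t}}\qquad(1\le t\le n).
\end{equation}
If $h_t\ge s_t/2$, which includes the case $t=1$, this follows from \eqref{eq:onestep}. Otherwise put $x:=h_t/s_t<\frac12$, so that $(1+x)^2(1-x)\ge1$. If \eqref{eq:smoothing} failed at $t$, then \eqref{eq:dissipation} and \eqref{eq:nash} would give
\[
\En_{t-1}\ge\En_t\,(1+16h_t\En_t^2)>\frac{1+x}{4\sqrt{s_t}}\ge\frac1{4\sqrt{s_{t-1}}},
\]
contradicting the induction hypothesis.

\emph{Step 2: the energy decays.}
If $s_n<1$, then $\Pi<e$ and there is nothing to prove. Otherwise let $a$ be the least index with $s_a\ge1$, and let $b$ be the greatest index with $h_b+\cdots+h_n\ge1$. Since $h_t\le1$,
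\[
\prod_{t\le a}(1+h_t)\le2e,\qquad\prod_{t\ge b}(1+h_t)\le2e .
\]
If $b\le a$, then $\Pi\le4e^2<81$, and again there is nothing to prove. If $a<b$, then \eqref{eq:smoothing}, \eqref{eq:dissipation} and $\Di_t\ge\En_t$ give
\[
\En_{b-1}\le\frac14\prod_{a<t<b}(1+h_t)^{-1}\le\frac{e^2}\Pi .
\]

\emph{Step 3: the energy controls the oscillation.}
By \eqref{eq:nash}, $(\osc f_n)^2\le(\osc f_t)^2\le10\Di_t$ for every $t$. Since $\sum_{t\ge b}h_t\ge1$, summing \eqref{eq:dissipation} yields
\[
(\osc f_n)^2\le10\sum_{t=b}^nh_t\Di_t\le10\,\En_{b-1}\le\frac{10e^2}\Pi<\frac{81}\Pi .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:fisher}}

\begin{lemma}[Rotational Fisher information of additive noise]\label{lem:fisher}
Let $A\in\R^{m\times d}$, and let the entries of $W$ satisfy Assumption \ref{as:noise}. Then
\[
\J(A+W)\le\frac2T\big(\|A\|^2+m(v-T)\big).
\]
\end{lemma}

\begin{proof}
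Let $p_{ab}$ be the density of $W_{ab}$, and let $s_{ab}:=(p_{ab}'/p_{ab})(W_{ab})$ be its score. Then
\[
\E s_{ab}=0,\qquad\E s_{ab}^2\le1/T,\qquad\E[s_{ab}W_{ab}]=-1 .
\]
The square root of the joint density belongs to $H^1$. For $J=J_U$, the expression inside the supremum in \eqref{eq:J} equals $\E\langle s,(A+W)J\rangle^2$. Since $J$ is skew-symmetric,
\[
\langle s,(A+W)J\rangle
=\sum_{a,b}(AJ)_{ab}\,s_{ab}
+\sum_{a=1}^m\sum_{b<c}J_{cb}\,(s_{ab}W_{ac}-s_{ac}W_{ab}).
\]
Each summand depends on one or two entries of $W$, and has mean zero in each of these entries separately. Different summands depend on different sets of entries, so the summands are orthogonal. Also,
\[
\E(s_{ab}W_{ac}-s_{ac}W_{ab})^2\le2v/T-2 .
\]
The lemma follows because $\|AJ\|_F^2=\|AU\|_F^2\le2\|A\|^2$ and $\sum_{b<c}J_{cb}^2=1$.
\end{proof}

\subsection{Completing the proofs of Theorems \ref{thm:general} and \ref{thm:main}}

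\begin{proof}[Proof of Theorem \ref{thm:general}]
First suppose that $\F$ and $\F'$ are adjacent and differ in their $j$th member. Put $F_0=\{0\}$. If $j=k$, also put $F_{k+1}:=F_k+F_k'$, which has dimension $k+1$. Call the common subspaces $(F_i)_{i\ne j}$ the \emph{skeleton}.

Write $F_i(t):=H_t\cdots H_1F_i$. Each $H_t$ has a density and $d_t\ge k+1$, so almost surely all these subspaces keep their dimensions. Let the columns of $U_0$ be an orthonormal basis of $F_{j+1}\cap F_{j-1}^\perp$. Then
\[
F_j=F_{j-1}\oplus U_0\ell_0,\qquad F_j'=F_{j-1}\oplus U_0\ell_0'
\]
for two lines $\ell_0,\ell_0'$ in $\R^2$.

\emph{The chain on the circle.}
Suppose that we have constructed $U_{t-1}$, an orthonormal basis of $F_{j+1}(t-1)\cap F_{j-1}(t-1)^\perp$. Take a fresh uniform angle $\phi_t$, and define $B_t$ by
\[
H_t=B_t\exp(\phi_tJ_{U_{t-1}}).
\]
Each member of the skeleton at time $t-1$ either contains the plane of this rotation or is orthogonal to it. Hence
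\[
F_i(t)=B_tF_i(t-1)\qquad(i\ne j).
\]
Let $Q_t$ be the orthogonal projection onto $F_{j-1}(t)^\perp$. Define $U_t$ and $S_t$ by the QR factorization
\[
Q_tB_tU_{t-1}=U_tS_t,
\]
where $S_t$ is $2\times2$ upper triangular with positive diagonal. Then $U_t$ is an orthonormal basis of $F_{j+1}(t)\cap F_{j-1}(t)^\perp$. By induction, $U_t$, $S_t$ and the skeleton at time $t$ are functions of $B_1,\ldots,B_t$.

Since $H_tU_{t-1}=B_tU_{t-1}r_{\phi_t}$, we obtain
\[
F_j(t)=F_{j-1}(t)\oplus U_t\ell_t,\qquad\ell_t:=S_tr_{\phi_t}\ell_{t-1}.
\]
The same holds for the primed flag, with the same $U_t$ and $S_t$. So the two final flags are the images of $(B_1,\ldots,B_n,\ell_n)$ and $(B_1,\ldots,B_n,\ell_n')$ under one measurable map.

\emph{Conditional independence.}
Let $p_t$ be the density of $H_t$. The joint density of $(B_t,\phi_t)_{t\le n}$ is
\[
\prod_{t=1}^n\frac1{2\pi}\,p_t\big(B_t\exp(\phi_tJ_{U_{t-1}})\big).
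\]
Here $U_{t-1}$ depends only on $B_1,\ldots,B_{t-1}$, so the $t$th factor involves no angle other than $\phi_t$. Given $B_1,\ldots,B_n$, the angles are therefore independent, and the density of $\phi_t$ is proportional to the $t$th factor. Let $I_t$ be its Fisher information, which is a function of $B_1,\ldots,B_t$.

Apply Lemma \ref{lem:rotation} conditionally on $B_1,\ldots,B_{t-1}$. It gives \eqref{eq:fourier} with $h_t=4/(I_t+4)$, and
\[
\E[I_t\mid B_1,\ldots,B_{t-1}]\le\J(H_t).
\]

\emph{Averaging.}
Apply Lemma \ref{lem:circle} conditionally on $B_1,\ldots,B_n$. The total variation distance between the final flags is at most
\[
9\,\E\prod_{t=1}^n\psi(I_t),\qquad\psi(x):=\sqrt{\frac{x+4}{x+8}} .
\]
The function $\psi$ is increasing and concave. Conditional Jensen inequalities, for $t=n,\ldots,1$ in turn, bound the expectation by $\prod_t\psi(\J(H_t))$. Finally,
\[
-\log\psi(x)=\operatorname{artanh}\frac2{x+6}\ge\frac2{x+6}.
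\]
This proves the bound for adjacent flags, with prefactor $9$.

For general flags, use Lemma \ref{lem:path} and the triangle inequality. For subspaces, extend them to flags in any way. The image of $F_k$ depends only on $F_k$, so only the at most $k$ moves which change $F_k$ contribute.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:general} to $H_t=A_t+W_t$. By Lemma \ref{lem:fisher},
\[
\frac2{\J(H_t)+6}\ge\frac T{\|A_t\|^2+d_t(v-T)+3T}.\qedhere
\]
\end{proof}

\section{Proof of Corollary \ref{cor:perturbation}}\label{app:perturbation}

\begin{proof}
We first compare one step of the two chains from the same frame $X$. Put $V:=E_tXX^\top$. Then $VX=E_tX$ and $\|V\|_F\le\Delta$, so the perturbed step is the unperturbed step with its noise shifted by $V$.

Let $p$ be the density of $W_t$ and $s$ its matrix of scores. The scores are independent and centered, so
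\[
\big\|\sqrt{p(\cdot-V)}-\sqrt p\,\big\|_{L^2}^2
\le\big\|\langle\nabla\sqrt p,V\rangle\big\|_{L^2}^2
=\tfrac14\,\E\langle s,V\rangle^2\le\frac{\Delta^2}{4T}.
\]
The two transition laws thus have affinity at least $1-\Delta^2/(8T)$.

Let $N:=N(1/2)$. By successive conditioning, the laws of the two trajectories over at most $N$ steps from a common frame have affinity at least $1-N\Delta^2/(8T)$. Their total variation distance is therefore at most $\frac12\Delta\sqrt{N/T}$.

We finish with the usual telescoping argument for uniformly ergodic chains \cite{Mitrophanov}. Divide the steps into blocks of length $N$, numbered $0,1,2,\ldots$ backward from the end. The earliest block may be shorter. Let $Y_i$ be the final flag of the run which uses $A_t$ in the last $i$ blocks and $A_t+E_t$ before them.

The runs defining $Y_i$ and $Y_{i+1}$ differ only in block $i$. That block is followed by $i$ full unperturbed blocks, and by Theorem \ref{thm:main} each of them halves total variation distance. Hence
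\[
\TV(\F_n,\tilde\F_n)\le\sum_i\TV(Y_i,Y_{i+1})
\le\sum_{i\ge0}2^{-i}\cdot\tfrac12\Delta\sqrt{N/T}=\Delta\sqrt{N/T}.\qedhere
\]
\end{proof}

\section{Proof of Corollary \ref{cor:privacy}}\label{app:privacy}

\begin{proof}
As in the convex setting of \cite{AT}, we pay only for the last steps. Let $N:=\min(n,N(\delta/2))$. Let $Y$ be the final flag of the run which uses $\tilde A_t$ for $t\le n-N$ and $A_t$ afterward. Theorem \ref{thm:main} gives $\TV(\F_n,Y)\le\delta/2$; if $N=n$, this distance is zero.

The runs defining $Y$ and $\tilde\F_n$ have the same law up to time $n-N$. Condition on their common frame at that time. Given the past, $W_tX_{t-1}$ has iid $N(0,T)$ entries, and $\|(A_t-\tilde A_t)X_{t-1}\|_F\le\Delta_t$. Apply Lemma \ref{lem:composition} to the last $N$ steps, with $\delta/2$ in place of $\delta$. For every event $S$,
\[
\mathbb P(\F_n\in S)\le\mathbb P(Y\in S)+\frac\delta2\le e^\varepsilon\,\mathbb P(\tilde\F_n\in S)+\delta .
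\]

For $A_t=A^\top A$, we may take $\sigma=m$ and $\Delta_t=\sqrt2$. Since $L\ge1$, we have $N\le(m^2/T+4)L$. With $T$ as in \eqref{eq:calibration},
\[
\mu^2\le2L\Big(\frac{m^2}{T^2}+\frac4T\Big)\le\frac{\varepsilon^2}{4L}.
\]
Since $\log(2/\delta)\le L$ and $\varepsilon\le1$, the resulting privacy parameter is at most $\varepsilon/8+\varepsilon/\sqrt2<\varepsilon$.
\end{proof}

\section{Proof of Proposition \ref{prop:tight}}\label{app:tight}

\begin{proof}
The first column of $X_t$ is a Markov chain on the unit sphere, and $\F_t$ determines it up to sign. For (a) and (b) it suffices to study even functions of this column. For a fixed symmetric matrix $M$, its transition density from $x$ to $y$ is proportional to
\[
\int_0^\infty r^{d-1}e^{-|ry-Mx|^2/2T}\,dr=e^{-|Mx|^2/2T}\,g(y^\top Mx)
\]
for a function $g$ of one variable. So its transition operator $P$ is reversible with respect to $\pi_M(dx)\propto e^{|Mx|^2/2T}dx$.

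Now take $M=\sigma\,\mathrm{diag}(1,1,0,\ldots,0)$, and write $x_1+ix_2=\varrho e^{i\theta}$. Under $\pi_M$, the angle $\theta$ is uniform and independent of $\varrho$. For each fixed $\eta>0$, the probability that $\varrho<1-\eta$ is exponentially small in $\sigma^2/T$.

(a) Let $f=\cos2\theta$, which has mean $0$ and second moment $\frac12$ under $\pi_M$. One step adds to $\theta$ the symmetric random angle
\[
\omega=\arg\big(\sigma\varrho+\sqrt T(g_1+ig_2)\big),
\]
where $g_1,g_2$ are independent standard normals. Thus $Pf=(1-2\,\E[\sin^2\omega\mid\varrho])\,f$.

The variable $\sigma^2\varrho^2\sin^2\omega/T$ is at most $g_1^2+g_2^2$, and it tends to $g_2^2$ as $T/(\sigma\varrho)^2\to0$. By dominated convergence and the concentration of $\varrho$,
\[
\lambda:=\frac{\langle f,Pf\rangle_{\pi_M}}{\langle f,f\rangle_{\pi_M}}=1-(2+o(1))\frac T{\sigma^2}.
\]
For even $n$, the spectral theorem and Jensen's inequality give $\langle f,P^nf\rangle_{\pi_M}\ge\lambda^n/2$. On the other hand, $|f|\le1$ and $P^nf$ has mean zero, so $|P^nf|\le2\sup\TV(\F_n,\F_n')$, where the supremum is over starting points. This supremum is therefore at least $\lambda^n/4$, which proves (a).

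(b) Let $\tilde M=M-\Delta e_2e_2^\top$. By Theorem \ref{thm:main}, the laws of the first columns, up to sign, converge in total variation to $\pi_M$ and $\pi_{\tilde M}$. The density of $\pi_{\tilde M}$ with respect to $\pi_M$ is proportional to
\[
\exp\Big(-\frac{2\sigma\Delta-\Delta^2}{2T}\,x_2^2\Big)=\exp\big(-(\beta+o(1))\,x_2^2\big).
\]
So the distance between these laws tends to the distance between the uniform law of $\theta$ and the law with density proportional to $e^{-\beta\sin^2\theta}$. For $\beta\le1$, testing against $\cos2\theta$ shows that this is at least $c\beta$.

(c) Take $d_t=2$, $k=1$, and independent copies of $H=Sr_\phi$. Here $\phi$ is $N(0,s)$ modulo $2\pi$, and $S$ is an independent positive definite matrix whose density has a smooth square root and is supported near $I$. Right multiplication by a rotation only shifts $\phi$, so $\J(H)\le1/s$.

Start from the two coordinate axes, and test against $\cos2\theta$, where $\theta$ is the angle of the final line. As the support of $S$ shrinks to $I$, the two expectations tend to $\pm e^{-2ns}$. A version of Theorem \ref{thm:general} with numerator $c'$ would thus imply
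\[
e^{-2ns}\le9\exp\Big(-\frac{c'ns}{1+6s}\Big)\qquad\text{for all }n\text{ and }s.
\]
Letting $n\to\infty$ and then $s\to0$ gives $c'\le2$.
\end{proof}

\end{document}
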